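\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\NTK}{K^{\mathrm{NTK}}}
\newcommand{\RFK}{K^{\mathrm{RFK}}}
\newcommand{\HNT}{\mathcal H^{\mathrm{NT}}}
\newcommand{\fGP}{f^{\mathrm{GP}}}
\newcommand{\cX}{\mathcal X}
\newcommand{\cE}{\mathcal E}
\newcommand{\cN}{\mathcal N}
\newcommand{\bS}{\mathbb S}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbf E}
\newcommand{\bP}{\mathbf P}
\DeclareMathOperator{\tr}{tr}

\title{On the Smoothness of the Random Initialization in the Neural Tangent Kernel Theory:\\ Arbitrary Activations and the Critical Dimension Two}
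\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A wide network with standard initialization starts from a Gaussian process $\fGP$. Chen, Li and Lin showed that for ReLU networks in dimension at least two, $\fGP$ is too rough to lie in the RKHS $\HNT$ of the neural tangent kernel (NTK), and that this roughness limits the learning rate. We ask whether another activation function can place $\fGP$ in $\HNT$, and we prove that no non-polynomial activation can. At every depth, $\bP(\fGP\in\HNT)=0$ on every compact set of normalized inputs with positive two-dimensional Hausdorff measure. For data of intrinsic dimension $D\ge2$ we give a necessary and sufficient condition for $\fGP\in[\HNT]^s$. The critical exponent is $\frac{2\alpha}{2\alpha+D-2}$, where $\alpha$ is the Gaussian Sobolev smoothness of the activation, and the optimally stopped generalization error has exponent $\frac{2\alpha}{2\alpha+D}$. These results need no information on the spectrum of either kernel. Dimension two is the exact threshold: for piecewise smooth activations with bias, $\fGP\in\HNT$ if and only if the covering numbers of the input set satisfy $\int_0^1rN(r)\,dr<\infty$. On the circle we settle the question for every activation. There the criterion is a Krein-type logarithmic series, which converges for $\tanh$ and diverges for $\mathrm{erf}$.
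\end{abstract}

\section{Introduction}

In the neural tangent kernel (NTK) theory \cite{jacot,lee}, a wide network is described by two kernels. The random feature kernel (RFK) is the covariance of the initial output $\fGP$. The NTK determines the space $\HNT$ in which training moves the output. Minimax guarantees for such networks are usually proved under a mirrored or symmetric initialization, which sets the initial output to zero \cite{li,zhou1,zhou2}.

Without this device, the network has to learn $f^*-\fGP$ in place of the regression function $f^*$ \cite{zhang,chen}. If $\fGP$ belonged to $\HNT$, the usual guarantees for $f^*\in\HNT$ would survive with a larger constant. Chen, Li and Lin \cite{chen} showed that for ReLU networks on a smooth domain in $\R^d$, the process belongs to the interpolation space $[\HNT]^s$ only for $s<\frac3{d+1}$. They derived the slow rate $n^{-3/(d+3)}$ from this.

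It is natural to suspect that a better activation $\sigma$ would avoid the problem. The RFK is built from $\sigma$, while the NTK also involves $\sigma'$ and is always the larger kernel. For ReLU in dimension one, the gap is already wide enough to give $\fGP\in\HNT$. One might hope to widen it further with a very smooth activation, a very rough one, or one with long gaps in its Hermite expansion. This leads to the question studied here:
\begin{center}
\textit{Is there an activation for which a wide network starts inside the RKHS of its own NTK?}
\end{center}
Polynomial activations qualify for a trivial reason, since their kernels have finite rank. We exclude them throughout.

\subsection{Our contribution}

\noindent$\bullet$ \textit{No activation works in dimension two or more.} If the input set has positive two-dimensional Hausdorff measure, then $\fGP\notin\HNT$ almost surely, for every non-polynomial activation and every depth (Theorem~\ref{thm:never}).

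\smallskip\noindent$\bullet$ \textit{The exact smoothness and the learning rate.} For data of intrinsic dimension $D\ge2$, which may lie on a manifold or a fractal, we decide for every $s>0$ whether $\fGP\in[\HNT]^s$ (Theorem~\ref{thm:smooth}). The answer yields the exponent of the error in training time and in sample size. The latter is $\frac{2\alpha}{2\alpha+D}$, the classical nonparametric exponent for functions exactly as smooth as the activation. No regression function is learned with a better exponent (Theorems~\ref{thm:upper} and~\ref{thm:lower}).

\smallskip\noindent$\bullet$ \textit{Exact criteria below dimension two.} For activations with power-law Hermite tails and a first-layer bias, we characterize the compact sets on which $\fGP\in\HNT$ (Theorem~\ref{thm:entropy}). On the circle, we characterize the activations for which $\fGP\in\HNT$ (Theorem~\ref{thm:circle}).

\subsection{Related works}

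The closest work is \cite{chen}. Its proof identifies the two RKHSs with Sobolev spaces, using the ReLU spectra of \cite{bietti}. Holzm\"uller and Sch\"olpple \cite{holz} extended this identification to activations whose only non-smooth point is the origin, and found the path smoothness of $\fGP$. For those activations and uniform data on the sphere, the exponent in Theorem~\ref{thm:smooth} can be read off from their spectra. This route cannot reach a general activation. The two RKHSs need not be Sobolev spaces, and for non-uniform data the two kernels need not share eigenfunctions.

We use the power series description of neural kernels \cite{daniely,murray} and its interpretation through branching processes \cite{liang}. For one hidden layer without bias, the identity $\NTK=\RFK+u(\RFK)'$ is well known; see \cite{simon}. Proposition~\ref{prop:compare} shows that it holds up to constants at any depth. Trace criteria for Gaussian paths to lie in an RKHS go back to \cite{driscoll,lukic}. Kernel methods under a covering-number notion of dimension are studied in \cite{hamm,takhanov}. Our proofs also use piecewise polynomial eigenvalue estimates in the manner of \cite{birman}, a truncation in the manner of \cite{fuk}, and the Bayes risk bound of \cite{opper}.

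\section{Preliminaries}

\subsection{Model and notations}

Let $\cX$ be a compact subset of the unit sphere $\bS^d\subset\R^{d+1}$, $d\geq1$, and let $\mu$ be a probability measure on $\cX$. We observe i.i.d.\ pairs $(x_i,y_i)_{i\le n}$ with $x_i\sim\mu$ and $y_i=f^*(x_i)+\epsilon_i$, where $f^*\in L^2=L^2(\cX,\mu)$. The generalization error of $f$ is $\cE(f)=\|f-f^*\|_{L^2}^2$. Let $N(\cX,r)$ be the least number of closed balls of radius $r$, centered in $\cX$, that cover $\cX$.

\begin{assumption}[Noise]\label{as:noise}
$\E[\epsilon\mid x]=0$ and $\E[\epsilon^2\mid x]=\varsigma^2$ for a constant $\varsigma>0$.
\end{assumption}

\begin{assumption}[Intrinsic dimension]\label{as:dim}
There are $D,C>0$ such that, for all $x\in\bS^d$ and $0<r\le1$,
\[
\text{(a)}\quad\mu(B(x,r))\le Cr^D,\qquad\qquad\text{(b)}\quad N(\cX,r)\le Cr^{-D}.
\]
\end{assumption}

Assumption~\ref{as:dim} holds for any bounded density on a compact $D$-dimensional submanifold, including $\bS^d$ itself. It also holds for Ahlfors regular measures of fractional dimension.

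\paragraph{Notations} We write $X=(x_i)_{i\le n}$ and $Y=(y_i)_{i\le n}$. For kernels or operators, $A\preceq B$ means that $B-A$ is positive semidefinite. A function of $u\in[-1,1]$ is regarded as a kernel on $\bS^d$ through $u=\langle x,x'\rangle$. The constants in $\lesssim$, $\gtrsim$ and $\asymp$ may depend on the network, the data distribution and fixed exponents. They never depend on $n$, $t$, $\lambda$ or a summation index.

\subsection{Reproducing kernel Hilbert space}

Let $K$ be a continuous kernel with RKHS $\mathcal H=\mathcal H(\cX)$. Let $\lambda_i$ be the positive eigenvalues of its integral operator on $L^2$, with orthonormal eigenfunctions $e_i$. For $s>0$, the interpolation space $[\mathcal H]^s$ consists of the functions $f=\sum_if_ie_i$ with
\[
\|f\|_{[\mathcal H]^s}^2=\sum_i\lambda_i^{-s}f_i^2<\infty .
\]
These spaces decrease with $s$, and $[\mathcal H]^1$ is the image of $\mathcal H$ in $L^2$. Each norm is set to $+\infty$ outside its space.

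\subsection{Kernel gradient flow}

Kernel gradient flow solves $\frac{d}{dt}f_t=-\frac1nK(\cdot,X)(f_t(X)-Y)$. Give $\R^n$ the norm $|v|_n^2=\frac1n\sum_iv_i^2$, let $S:\mathcal H\to\R^n$ be evaluation at $X$, and put $T_X=S^*S$. The solution is
\begin{equation}\label{eq:flow}
f_t=f_0+\varphi_t(T_X)S^*\big(Y-f_0(X)\big),\qquad\varphi_t(z)=\frac{1-e^{-tz}}z .
\end{equation}

\section{Network and Neural Tangent Kernel}\label{sec:net}

\subsection{Network settings}

Fix a depth $L\ge1$, weight scales $\gamma_l>0$ and bias scales $\beta_l\ge0$. The network of width $m$ is
\[
z^{(0)}=\gamma_0W^{(0)}x+\beta_0b^{(0)},\qquad z^{(l)}=\frac{\gamma_l}{\sqrt m}W^{(l)}\sigma(z^{(l-1)})+\beta_lb^{(l)}\quad(1\le l\le L),
\]
with scalar output $z^{(L)}$. All parameters are initialized as independent standard normal variables, independently of the data. The following assumption is in force throughout the paper.

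\begin{assumption}[Activation]
$\sigma$ is locally Lipschitz, $|\sigma'|$ is bounded by a polynomial, and $\sigma$ is not a polynomial.
\end{assumption}

\subsection{Network at initialization}

Put $\Sigma_0(u)=\gamma_0^2u+\beta_0^2$ and $q_l=\Sigma_l(1)$, and define
\[
\Sigma_l(u)=\beta_l^2+\gamma_l^2\,\E[\sigma(z)\sigma(z')],\qquad\dot\Sigma_l(u)=\gamma_l^2\,\E[\sigma'(z)\sigma'(z')].
\]
Here $(z,z')$ is centered Gaussian with variances $q_{l-1}$ and covariance $\Sigma_{l-1}(u)$. At infinite width, the initial output is the centered Gaussian process $\fGP$ with covariance $\RFK=\Sigma_L$. Since $\E(\fGP(x)-\fGP(x'))^2\lesssim|x-x'|^2$, we may take its paths continuous.

\begin{definition}[Smoothness of the activation]
For $Z$ standard normal and $k\ge1$, let
\[
\Delta(k)=\sum_{l=1}^L\ \min_{\deg P<k}\E\big(\sigma(\sqrt{q_{l-1}}\,Z)-P(Z)\big)^2,\qquad\alpha=\sup\{\nu:\Delta(k)=O(k^{-\nu})\},
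\]
where $P$ ranges over polynomials.
\end{definition}

Thus $\Delta(k)$ is a tail sum of squared Hermite coefficients. We always have $0<\Delta(k)\lesssim1/k$, so $\alpha\in[1,\infty]$. ReLU has $\alpha=3/2$. The next lemma says that these tails pass through the layers.

\begin{lemma}[Taylor coefficients of the RFK]\label{lem:tail}
We have $\RFK=\sum_{k\ge0}a_ku^k$ with $a_k\ge0$ and $\sum_kka_k<\infty$. The tail $\bar a(k)=\sum_{i\ge k}a_i$ has the following properties.
\begin{enumerate}
\item[(i)] $\bar a(k)\gtrsim\Delta(C_1k)$ for some positive integer $C_1$ and all $k\ge1$.
\item[(ii)] For $\nu>0$ and $p\in(0,\infty]$, the sequence $(2^{j\nu}\bar a(2^j))_j$ lies in $\ell^p$ if and only if $(2^{j\nu}\Delta(2^j))_j$ does.
\end{enumerate}
\end{lemma}

\subsection{The kernel regime}

The NTK is $\NTK=\Theta_L$, where $\Theta_0=\Sigma_0$ and $\Theta_l=\Sigma_l+\dot\Sigma_l\Theta_{l-1}$ \cite{jacot}. We write $\HNT$ for its RKHS on $\cX$ and $T$ for its integral operator. From now on, $f_t$ denotes the flow \eqref{eq:flow} with $K=\NTK$ and $f_0=\fGP$.

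All our results concern this infinite-width model. Convergence of trained finite networks to it is proved in \cite{lee} for smooth activations and in \cite{chen} for ReLU. We do not prove such convergence for rougher activations.

\begin{proposition}[The RFK determines the RKHS of the NTK]\label{prop:compare}
Let $\bar K=\sum_{k\ge0}(k+1)a_ku^k$. There is a constant $C$ such that $\bar K\preceq\NTK\preceq C\bar K$ on $\bS^d$.
\end{proposition}

Both results of this section are proved in Appendix~\ref{app:net}.

\section{Impact of Initialization}

\subsection{The initial function lies outside the RKHS}

\begin{theorem}[No activation works]\label{thm:never}
Suppose that $\cX$ has positive two-dimensional Hausdorff measure. Then, for every function $f^*$ on $\cX$,
\[
\bP\big(f^*-\fGP\in\HNT\big)=0 .
\]
\end{theorem}

The proof is given in Appendix~\ref{app:smooth}. The number two has a simple informal explanation. The term $a_ku^k$ describes fluctuations at distance $r=k^{-1/2}$, and the NTK amplifies this term by the factor $k=r^{-2}$. Cancelling the initial function on one cell of size $r$ therefore costs about $r^2$ in squared RKHS norm. A surface has about $r^{-2}$ such cells, so each scale costs a constant. The proof has to show that cheap cancellation by other scales cannot make the total finite.

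The theorem persists under any fixed layerwise learning rates, including frozen layers, because the resulting kernel is dominated by a multiple of $\NTK$. It also applies to unnormalized inputs from an open subset of $\R^{d+1}$ with $d\ge2$. Such a set contains a piece of a sphere about the origin, whose radius can be absorbed into $\gamma_0$.

\subsection{Smoothness of Gaussian process}

\begin{theorem}[Exact smoothness]\label{thm:smooth}
Let Assumption~\ref{as:dim} hold with $D\ge2$, and let $s>0$. Then $\bP(\fGP\in[\HNT]^s)=1$ if
\begin{equation}\label{eq:criterion}
s<1\qquad\text{and}\qquad\sum_{j\ge0}2^{js(D-2)/2}\,\Delta(2^j)^{1-s}<\infty .
\end{equation}
Otherwise $\bP(f^*-\fGP\in[\HNT]^s)=0$ for every $f^*\in L^2$. In particular, the critical exponent is
\[
s_*=\frac{2\alpha}{2\alpha+D-2}\qquad(s_*=1\text{ if }\alpha=\infty).
\]
\end{theorem}

The proof is also in Appendix~\ref{app:smooth}. For $D=2$, every activation has $s_*=1$. For ReLU, condition \eqref{eq:criterion} reads $s<\frac3{D+1}$. After the change of variables $x\mapsto(x,1)/|(x,1)|$ used in \cite{chen}, this recovers their smoothness theorem for $d\ge2$, without a smooth boundary or a lower bound on the density.

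The exponent $s_*$ governs the speed of training even when data are unlimited.

\begin{corollary}[Training time]\label{cor:time}
In the setting of Theorem~\ref{thm:smooth}, let $f_t^{\infty}=f^*+e^{-tT}(\fGP-f^*)$ be the population flow. For every $f^*\in L^2$, almost surely $\int_0^\infty\cE(f^\infty_t)\,dt=\infty$. If $f^*\in\HNT$, then almost surely
\[
\limsup_{t\to\infty}\frac{\log\cE(f_t^\infty)}{\log t}=-s_* .
\]
\end{corollary}

So no choice of activation and target gives an error of order $t^{-1-\varepsilon}$. From a zero initial function, by contrast, an eigenfunction of $T$ with positive eigenvalue is learned exponentially fast.

\subsection{Upper bound}

Expectations below are over the sample and the initialization.

\begin{theorem}[Generalization error upper bound]\label{thm:upper}
Let Assumptions~\ref{as:noise} and~\ref{as:dim} hold with $D>2$, and suppose that $\Delta(k)\lesssim k^{-\nu}$ for some $\nu\ge1$. Let $f^*$ be a bounded function in $[\HNT]^s$, where $s=\frac{2\nu}{2\nu+D-2}$. For $t=n^{\frac{2\nu+D-2}{2\nu+D}}$ and all large $n$,
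\[
\E\,\cE(f_t)\lesssim n^{-\frac{2\nu}{2\nu+D}} .
\]
For $D=2$ the same holds with an extra factor $n^\varepsilon$, for any $\varepsilon>0$.
\end{theorem}

The proof is given in Appendix~\ref{app:upper}.

\subsection{Lower bound}

\begin{theorem}[Generalization error lower bound]\label{thm:lower}
Let Assumptions~\ref{as:noise} and~\ref{as:dim}(a) hold. There is $c>0$ such that, for all $f^*\in L^2$ and all $n,k\ge1$,
\[
\inf_{t\ge0}\E\,\cE(f_t)\ge c\,\min\Big\{\frac{k^{D/2}}n,\ \Delta(k)\Big\}.
\]
\end{theorem}

\begin{corollary}[Learning rate]\label{cor:rate}
Let Assumptions~\ref{as:noise} and~\ref{as:dim} hold with $D\ge2$, and let $f^*\in\HNT$. Then
\[
\limsup_{n\to\infty}\frac{\log\inf_t\E\,\cE(f_t)}{\log n}=-\frac{2\alpha}{2\alpha+D},
\]
where the right side is $-1$ if $\alpha=\infty$. If $D>2$ and $\Delta(k)\asymp k^{-\alpha}$, then $\inf_t\E\,\cE(f_t)\asymp n^{-\frac{2\alpha}{2\alpha+D}}$.
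\end{corollary}

Both are proved in Appendix~\ref{app:lower}. A smoother activation thus improves the rate, although it never brings $\fGP$ into the RKHS.

\subsection{Below dimension two}

The next theorem shows that the dimension in Theorem~\ref{thm:never} cannot be lowered. Its criterion depends on the input set alone.

\begin{theorem}[Arbitrary input sets]\label{thm:entropy}
Suppose that $\beta_0>0$ and $\Delta(k)\asymp k^{-\alpha}$ with $1<\alpha<\infty$. For every nonempty compact $\cX\subset\bS^d$, the probability $\bP(\fGP\in\HNT)$ equals one if
\[
\int_0^1r\,N(\cX,r)\,dr<\infty,
\]
and equals zero otherwise.
\end{theorem}

On a curve, the activation does matter.

\begin{theorem}[Arbitrary activations on the circle]\label{thm:circle}
Let $\cX=\bS^1$ and write $\RFK(\cos\theta)=\sum_{\ell\in\mathbb Z}\omega_{|\ell|}e^{i\ell\theta}$. The probability $\bP(\fGP\in\HNT)$ equals one if
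\begin{equation}\label{eq:krein}
\sum_{\ell\ge1:\ \omega_\ell>0}\frac{\log(1/\omega_\ell)}{\ell^2}<\infty,
\end{equation}
and equals zero otherwise.
\end{theorem}

The series \eqref{eq:krein} is the discrete form of the logarithmic integral in Krein's criterion for a stationary process to be non-deterministic \cite{krein}. Both theorems are proved in Appendix~\ref{app:low}.

\section{Examples}

\subsection{Common activations}

\begin{proposition}\label{prop:examples}
\begin{enumerate}
\item[(i)] Let $r\ge1$ and $\sigma\in C^{r-1}$. Suppose that outside a finite set, $\sigma$ is $C^{r+1}$ with $|\sigma^{(r+1)}|$ bounded by a polynomial, and that $\sigma^{(r)}$ has at least one jump. Then $\Delta(k)\asymp k^{-r-1/2}$.
\item[(ii)] If $\sigma$ is smooth and each derivative has polynomial growth, then $\alpha=\infty$.
\item[(iii)] Let $\cX=\bS^1$, $\gamma_0=1$ and $\beta_l=0$ for all $l$. At every depth, $\bP(\fGP\in\HNT)$ equals one for $\tanh$, and equals zero for $\mathrm{erf}$, GELU and $\sin$.
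\end{enumerate}
\end{proposition}

The details are in Appendix~\ref{app:examples}. Table~\ref{tab} lists the consequences. In each row, $\fGP\in[\HNT]^s$ exactly when $s<s_*$.

\begin{table}[h]
\centering
\caption{Smoothness of $\fGP$ and optimally stopped error, for $D>2$ and $f^*\in\HNT$.}\label{tab}
\smallskip
\begin{tabular}{lccc}
\toprule
Activation&$\alpha$&$s_*$&Error\\
\midrule
ReLU, leaky ReLU, ReLU6, hardtanh, hardswish&$3/2$&$3/(D+1)$&$n^{-3/(D+3)}$\\
ELU (unit parameter), softsign, squared ReLU&$5/2$&$5/(D+3)$&$n^{-5/(D+5)}$\\
tanh, erf, GELU, SiLU, sin&$\infty$&$1$&$n^{-1+o(1)}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Real data}

Chen, Li and Lin \cite{chen} estimate the smoothness of the regression function as $0.40$ for MNIST and $0.09$ for CIFAR-10. They compare these values with $3/(d+1)$ for the pixel dimension $d$, which is below $0.004$. Theorem~\ref{thm:smooth} suggests using the intrinsic dimension. Estimates of it are roughly $10$ and $25$ for these datasets \cite{pope}, which would give $s_*\approx0.27$ and $s_*\approx0.12$. The initial function may therefore be about as smooth as these targets. This comparison is only indicative, since we have not verified Assumption~\ref{as:dim} for images.

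\section{Discussion}

The failure of $\fGP$ to lie in $\HNT$, found in \cite{chen} for ReLU, is shared by all non-polynomial activations once the data have dimension two. Its source is the gradient in the first layer, which gains only the factor $k$ on the degree-$k$ part of the kernel. The other layers change this by at most a constant. The activation determines how far outside the RKHS the initial function lies, and with it the exponents in training time and sample size.

We have not determined the exact exponent for unnormalized inputs with a non-homogeneous activation, where the kernels are no longer functions of the inner product. A common generalization of Theorems~\ref{thm:entropy} and~\ref{thm:circle} to all sets and all activations is also open.

\appendix

\section{Further notations}

We use the same letter for a kernel and for its integral operator on $L^2$, and write $R$ for $\RFK$ and $T$ for $\NTK$. For $j\ge0$, set
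\[
I_j=\{k:2^j\le k+1<2^{j+1}\},\qquad A_j=\sum_{k\in I_j}a_k,\qquad R_j=\sum_{k\in I_j}a_ku^k,\qquad T_j=2^jR_j .
\]
Put $\bar A_j=\sum_{i\ge j}A_i$, $T_{\le j}=\sum_{i\le j}T_i$ and $\bar T=\sum_jT_j$. Then $\tr R_j=A_j$, and $\bar a(2^j)\le\bar A_j\le\bar a(2^{j-1})$ for $j\ge1$. By Lemma~\ref{lem:tail}(i), every $\bar A_j$ is positive. Proposition~\ref{prop:compare} and a geometric series give
\begin{equation}\label{eq:blocks}
\bar T\preceq T\preceq C_0\bar T,\qquad R=\sum_j2^{-j}T_j=\sum_j2^{-j-1}T_{\le j},
\end{equation}
for some $C_0\ge1$. For $\lambda>0$ we define
\[
\Phi(\lambda)=\tr\big(R(T+\lambda)^{-1}\big),\qquad\eta_j=2^{j(1-D/2)}A_j,\qquad\theta_j=\sum_{i\ge j}\eta_i .
\]
Finally, $F_0,F_1,\dots$ are independent centered Gaussian processes on $\bS^d$ with covariances $R_0,R_1,\dots$. Each is a random polynomial, and their sum has the law of $\fGP$.

\section{Proofs for Section~\ref{sec:net}}\label{app:net}

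Let $\hat\sigma_{l,k}$ be the coefficients of $\sigma(\sqrt{q_{l-1}}\,\cdot)$ in the orthonormal Hermite basis, so that $\Delta(k)=\sum_l\sum_{i\ge k}\hat\sigma_{l,i}^2$. The derivative of this function is square integrable for the Gaussian measure and has coefficients $\sqrt{k+1}\,\hat\sigma_{l,k+1}$. Hence
\[
g_0(v)=\frac{\beta_0^2+\gamma_0^2v}{q_0},\qquad g_l(v)=\frac1{q_l}\Big(\beta_l^2+\gamma_l^2\sum_k\hat\sigma_{l,k}^2v^k\Big)
\]
are non-constant probability generating functions with finite mean. Put $\kappa_l=g_l\circ\dots\circ g_0$. Mehler's formula gives
\begin{equation}\label{eq:mehler}
\Sigma_l=q_l\kappa_l,\qquad\dot\Sigma_l=\frac{q_l}{q_{l-1}}\,g_l'(\kappa_{l-1}).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:tail}]
The first claim follows from \eqref{eq:mehler}. The function $\kappa_l$ generates the law of $V=\xi_1+\dots+\xi_N$, where $N$ has generating function $g_l$, each $\xi_i$ has generating function $\kappa_{l-1}$, and all are independent.

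(i) Clearly $\bP(V\ge k)\ge\bP(N\ge1)\bP(\xi_1\ge k)$. Let $p_0=\bP(\xi_1\ge1)>0$. Given $N\ge2k/p_0$, the number of nonzero summands is binomial with mean at least $2k$. By the Paley--Zygmund inequality, it is at least $k$ with probability bounded below. Thus also $\bP(V\ge k)\gtrsim\bP(N\ge2k/p_0)$. Induction on $l$ proves (i), and (i) gives the ``only if'' part of (ii).

(ii) Fix a power of two $M>\nu$. Independent variables in $[0,1]$ with total mean $\bar m$ have sum at least $M$ with probability at most $(e\bar m/M)^M$, by Chernoff's bound. Apply this, given $N$, to the variables $\frac Mk\xi_i\mathbf 1\{\xi_i<k/M\}$. We obtain
\[
\bP(V\ge k)\le\E N\cdot\bP(\xi_1\ge k/M)+\E\min\big\{1,(eN\,\E\xi_1/k)^M\big\}.
\]
Splitting the range of $N$ dyadically yields
\[
2^{j\nu}\bP(V\ge2^j)\lesssim2^{j\nu}\bP(\xi_1\ge2^j/M)+\sum_{i=0}^j2^{-(M-\nu)(j-i)}\,2^{i\nu}\bP(N\ge2^i).
\]
Convolution with a geometrically decaying sequence preserves $\ell^p$ for every $p\in(0,\infty]$. Induction on $l$ finishes the proof.
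\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:compare}]
Let $G_l=g_L\circ\dots\circ g_{l+1}$, with $G_L$ the identity, and let $\kappa=\kappa_L=G_l\circ\kappa_l$. By \eqref{eq:mehler} and the chain rule,
\[
\NTK=q_L\sum_{l=0}^L\kappa_l\,G_l'(\kappa_l),\qquad\bar K=q_L(\kappa+u\kappa').
\]
The term $l=L$ is $\kappa$. The term $l=0$ dominates $u\kappa_0'G_0'(\kappa_0)=u\kappa'$ coefficientwise. This proves the lower bound.

For the upper bound, fix $l$ and write $h=\kappa_l$, $\tilde h=h-h(0)$ and $G_l(v)=\sum_ip_iv^i$. The kernel $\tilde h^2$ has a nonnegative expansion in spherical harmonics. Its constant term is the average of $\tilde h^2$ over $\bS^d\times\bS^d$, which is positive. Hence $1\preceq C\tilde h^2$. Since $h\tilde h=h(0)\tilde h+\tilde h^2$ and $\tilde h\preceq uh'$, we get
\[
h^2=h(0)^2+2h(0)\tilde h+\tilde h^2\preceq(C+2)\,h\tilde h\preceq(C+2)\,h\cdot uh' .
\]
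By the Schur product theorem,
\[
hG_l'(h)=p_1h+\sum_{i\ge2}ip_ih^{i-2}h^2\preceq\kappa+(C+2)\sum_{i\ge2}ip_ih^{i-1}uh'\preceq\kappa+(C+2)u\kappa' .
\]
Summing over $l$ proves the claim.
\end{proof}

\section{Proof of Theorems~\ref{thm:never} and~\ref{thm:smooth}}\label{app:smooth}

Since $R\preceq T$, the process $\fGP$ lies almost surely in the closed span of the eigenfunctions $e_i$ of $T$. Thus $\E\|\fGP\|_{[\HNT]^s}^2=\sum_i\lambda_i^{-s}\langle Re_i,e_i\rangle$. For $0<s<1$ we have $z^{-s}=\frac{\sin\pi s}\pi\int_0^\infty\frac{\lambda^{-s}}{z+\lambda}\,d\lambda$. Therefore
\begin{equation}\label{eq:norm}
\E\|\fGP\|_{[\HNT]^s}^2=\frac{\sin\pi s}\pi\int_0^\infty\lambda^{-s}\Phi(\lambda)\,d\lambda,\qquad\E\|\fGP\|^2_{[\HNT]^1}=\lim_{\lambda\downarrow0}\Phi(\lambda).
\end{equation}
By Lemma~\ref{lem:zeroone}, it suffices to decide when these quantities are finite.

\subsection{Lower bound on the trace}

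We bound the contribution of each partial sum $T_{\le j}$. This is possible even though the blocks do not commute and some of them may vanish.

\begin{lemma}\label{lem:philower}
Under Assumption~\ref{as:dim}(a), the operator $u^k$ has norm $\lesssim(k+1)^{-D/2}$, and
\[
\Phi(\lambda)\gtrsim\sum_j\frac{A_j}{\theta_j+\lambda}.
\]
\end{lemma}

\begin{proof}
For $x,x'\in\bS^d$ we have
\begin{equation}\label{eq:bump}
|\langle x,x'\rangle|^k\le e^{-k|x-x'|^2/2}+e^{-k|x+x'|^2/2}.
\end{equation}
Integrating over dyadic annuli around $x$ and $-x$ gives $\sup_x\int|\langle x,x'\rangle|^k\,d\mu(x')\lesssim(k+1)^{-D/2}$. Schur's test proves the first claim, and so $\|T_j\|\lesssim\eta_j$. Lemma~\ref{lem:trace} with $U=\sum_{i<j}T_i$, $V=T_j$ and $W=\sum_{i>j}T_i$ now gives
\[
\tr\big(T_{\le j}(\bar T+\lambda)^{-1}\big)\gtrsim\frac{2^jA_j}{\theta_j+\lambda}.
\]
By \eqref{eq:blocks}, $\Phi(\lambda)\ge C_0^{-1}\sum_j2^{-j-1}\tr(T_{\le j}(\bar T+\lambda)^{-1})$, and the second claim follows.
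\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:never}]
By Frostman's lemma \cite[Theorem 8.8]{mattila}, a compact set of positive two-dimensional Hausdorff measure carries a probability measure $\mu$ with $\mu(B(x,r))\le Cr^2$. For $D=2$ we have $\theta_j=\bar A_j>0$. For every $J$,
\[
\sum_{j\ge J}\frac{A_j}{\bar A_j}\ge\frac1{\bar A_J}\sum_{j\ge J}A_j=1 .
\]
The tails of this series do not tend to zero, so it diverges. By Lemma~\ref{lem:philower} and \eqref{eq:norm}, $\E\|\fGP\|^2_{[\HNT]^1}=\infty$. The norm of $\HNT$ dominates that of $[\HNT]^1$, so Lemma~\ref{lem:zeroone} proves the theorem for continuous $f^*$. For other $f^*$ the event is empty.
\end{proof}

\subsection{Upper bound on the trace}

\begin{lemma}\label{lem:schatten}
Under Assumption~\ref{as:dim}(b), for each $p\in(0,1]$ we have $\tr(T_j^p)\lesssim2^{jD/2}\eta_j^p$.
\end{lemma}

\begin{proof}
Along a unit speed great circle, $F_j$ is stationary with covariance $\sum_{k\in I_j}a_k\cos^k\theta$. We have $\cos^k\theta=\E e^{i\theta S_k}$, where $S_k$ is a sum of $k$ independent signs, and $\E S_k^{2M}\le C_Mk^M$. So the derivative of order $M$ along the circle satisfies
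\begin{equation}\label{eq:deriv}
\E|F_j^{(M)}|^2\le C_MA_j2^{jM}.
\end{equation}
Fix $M$ with $2Mp>D(1-p)$. For $r\le1$, partition $\cX$ into $O(r^{-D})$ Borel cells, each contained in a ball of radius $r$. On each cell, replace $F_j$ by its Taylor polynomial of degree $M-1$ in geodesic normal coordinates at the center of the ball. The result lies in a fixed subspace of $L^2$ of dimension $O(r^{-D})$. By Taylor's formula along geodesics and \eqref{eq:deriv}, its mean squared error at each point is $O(A_j(2^jr^2)^M)$.

The expected squared distance of $F_j$ from a subspace of dimension $N$ is at least $\sum_{i>N}\lambda_i(R_j)$, with eigenvalues in decreasing order. Taking $r=2^{-j/2-m}$ for $m\ge0$, we find increasing integers $N_m\asymp2^{jD/2+mD}$ with
\[
\sum_{i>N_m}\lambda_i(R_j)\lesssim A_j4^{-mM}.
\]
H\"older's inequality on each range $N_m<i\le N_{m+1}$ gives
\[
\tr(R_j^p)\lesssim N_0^{1-p}A_j^p+\sum_{m\ge0}N_{m+1}^{1-p}(A_j4^{-mM})^p\lesssim2^{jD(1-p)/2}A_j^p .
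\]
Multiplying by $2^{jp}$ proves the lemma.
\end{proof}

\subsection{Smoothness of Gaussian process}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
Assumption~\ref{as:dim}(a) for $D\ge2$ implies the same condition for $D=2$. The proof of Theorem~\ref{thm:never} and Lemma~\ref{lem:zeroone} therefore settle $s\ge1$.

Let $0<s<1$ and $w=2^{D/2-1}$. Since $T\succeq T_j$,
\begin{equation}\label{eq:phiupper}
\Phi(\lambda)\le\sum_j2^{-j}\cN_j(\lambda),\qquad\cN_j(\lambda):=\tr\big(T_j(T_j+\lambda)^{-1}\big).
\end{equation}
By \eqref{eq:norm} and Lemma~\ref{lem:schatten},
\[
\E\|\fGP\|^2_{[\HNT]^s}\le\sum_j2^{-j}\tr(T_j^{1-s})\lesssim\sum_jw^j\eta_j^{1-s}=\sum_jw^{js}A_j^{1-s}.
\]
If $D=2$, this series and the one in \eqref{eq:criterion} both converge, because $A_j\lesssim2^{-j}$ and $\Delta(2^j)\lesssim2^{-j}$.

Now let $D>2$. Lemma~\ref{lem:philower} and \eqref{eq:norm} give $\E\|\fGP\|^2_{[\HNT]^s}\gtrsim\sum_jw^j\eta_j\theta_j^{-s}$. We have
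\[
\eta_j\theta_j^{-s}=(\theta_j-\theta_{j+1})\theta_j^{-s}\ge\theta_j^{1-s}-\theta_{j+1}^{1-s},\qquad w^j\ge(1-w^{-1})\sum_{i\le j}w^i .
\]
Exchanging the sums and using $\theta_j\to0$, we obtain
\[
\E\|\fGP\|^2_{[\HNT]^s}\gtrsim\sum_iw^i\theta_i^{1-s}\ge\sum_iw^i\eta_i^{1-s}.
\]
The two bounds match, so
\[
\E\|\fGP\|^2_{[\HNT]^s}\asymp\sum_j(2^{j\nu}A_j)^{1-s},\qquad\nu=\frac{s(D-2)}{2(1-s)}>0 .
\]
Since $A_j^{1-s}\le\bar A_j^{1-s}\le\sum_{i\ge j}A_i^{1-s}$ and $\nu>0$, replacing $A_j$ by $\bar A_j$ does not affect convergence. By Lemma~\ref{lem:tail}(ii), neither does replacing $\bar A_j$ by $\Delta(2^j)$. This gives \eqref{eq:criterion}. The series converges if $\nu<\alpha$ and diverges if $\nu>\alpha$, which identifies $s_*$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:time}]
The spectral theorem gives, for $s>0$,
\[
\int_0^\infty t^{s-1}\cE(f_t^\infty)\,dt=2^{-s}\Gamma(s)\,\|f^*-\fGP\|^2_{[\HNT]^s}.
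\]
The case $s=1$ is the first claim. Let $f^*\in\HNT$. For $s<s_*$ the integral is almost surely finite, and since $\cE(f_t^\infty)$ is nonincreasing, it is $O(t^{-s})$. For $s>s_*$ the integral is almost surely infinite, which excludes a bound $O(t^{-s'})$ with $s'>s$.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Put $\lambda=1/t$, $b=2\nu+D-2$ and $\cN(\lambda)=\tr(T(T+\lambda)^{-1})$.

\paragraph{Part 1. Two trace estimates.} Lemma~\ref{lem:tail}(ii) with $p=\infty$ gives $\eta_j\lesssim2^{-jb/2}$. Define $J$ by $2^{Jb/2}=1/\lambda$. Since $z/(z+\lambda)\le(z/\lambda)^p$, Lemma~\ref{lem:schatten} gives
\[
\cN_j(\lambda)\lesssim2^{jD/2}\,2^{(J-j)bp/2}\qquad\text{for each }p\in(0,1].
\]
Let $D>2$. We use $p=1$ for $j>J$ and a fixed $p<(D-2)/b$ for $j\le J$. Then \eqref{eq:phiupper} and the bound $\cN\le C_0\sum_j\cN_j$ yield
\begin{equation}\label{eq:two}
\lambda\Phi(\lambda)\lesssim\lambda2^{J(D-2)/2}=\lambda^s,\qquad\cN(\lambda)\lesssim2^{JD/2}=\lambda^{-D/b}.
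\end{equation}
The second summation needs $b>D$. In the remaining case $\nu=1$ we have $b=D$, and $\cN(\lambda)\le\tr T/\lambda$ gives the same bound. For $D=2$, any fixed $p<2/b$ gives \eqref{eq:two} with an extra factor $\lambda^{-p}\le n^p$ in the first estimate.

\paragraph{Part 2. Error decomposition.} Let $g=f^*-\fGP$. Let $h$ minimize $\|g-h\|_{L^2}^2+\lambda\|h\|_{\HNT}^2$, and put $r=g-h$. These functions are independent of the sample. The minimum equals $\lambda\langle g,(T+\lambda)^{-1}g\rangle$, so
\begin{equation}\label{eq:approx}
\E\big[\|r\|_{L^2}^2+\lambda\|h\|^2_{\HNT}\big]\le\lambda^s\|f^*\|^2_{[\HNT]^s}+\lambda\Phi(\lambda).
\end{equation}
By \eqref{eq:flow},
\[
f_t-f^*=-e^{-tT_X}h+\varphi_t(T_X)S^*\big(r(X)+\epsilon\big)-r .
\]
Let $\Lambda$ be the least number such that $\|v\|_{L^2}^2\le\Lambda\langle v,(T_X+\lambda)v\rangle_{\HNT}$ for all $v\in\HNT$. For $z\ge0$ we have $(z+\lambda)e^{-2tz}\le\lambda$ and $(z+\lambda)z\varphi_t(z)^2\le4z/(z+\lambda)$. Averaging over the noise therefore gives
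\begin{equation}\label{eq:decomp}
\E_\epsilon\,\cE(f_t)\lesssim\|r\|_{L^2}^2+\Lambda\Big(\lambda\|h\|_{\HNT}^2+|r(X)|_n^2+\frac1n\tr\big(T_X(T_X+\lambda)^{-1}\big)\Big).
\end{equation}
Since $n\lambda=n^{2/(2\nu+D)}$, Lemma~\ref{lem:conc} shows that $\bP(\Lambda>2)\le n^{-3}$ for large $n$. We always have $\Lambda\lesssim1/\lambda\le n$. Moreover, $f^*$ is bounded and $\E\|h\|_{\HNT}^2\lesssim1/\lambda$, so the bracket in \eqref{eq:decomp} has conditional expectation $O(n)$ given $X$. Hence the event $\{\Lambda>2\}$ contributes $O(1/n)$.

On the complement we use $\E|r(X)|_n^2=\E\|r\|_{L^2}^2$. We also use $\E\tr(T_X(T_X+\lambda)^{-1})\le\cN(\lambda)$, which is Jensen's inequality for a concave trace function. With \eqref{eq:two} and \eqref{eq:approx}, this gives
\[
\E\,\cE(f_t)\lesssim\lambda^s+\frac{\lambda^{-D/b}}n\asymp n^{-\frac{2\nu}{2\nu+D}},
\]
with the extra factor $n^p$ if $D=2$. \qed

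\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Given $X$, formula \eqref{eq:flow} reads $f_t=\fGP+M(Y-\fGP(X))$ for a fixed linear map $M$. Dropping the squared conditional mean of $f_t-f^*$ gives
\[
\E[\cE(f_t)\mid X]\ge\E\big[\|\fGP-M(\fGP(X)-\epsilon)\|^2_{L^2}\mid X\big].
\]
We bound the right side as in \cite{opper}. On the support of $\mu$, write $\fGP=\sum_i\sqrt{\rho_i}\,\xi_i\phi_i$, where $(\rho_i,\phi_i)$ are the eigenpairs of $R$ and the $\xi_i$ are independent standard normal variables. Let $\psi(x)=(\sqrt{\rho_i}\phi_i(x))_i\in\ell^2$ and
\[
B=I+\varsigma^{-2}\sum_{l\le n}\psi(x_l)\otimes\psi(x_l).
\]
The best linear predictor of $\xi_i$ from $\fGP(X)-\epsilon$ has mean squared error $(B^{-1})_{ii}\ge1/B_{ii}$. Put $\delta=\varsigma^2/n$. Then $\E B_{ii}=1+\rho_i/\delta$, and Jensen's inequality gives
\[
\E\,\cE(f_t)\ge\sum_i\frac{\rho_i}{1+\rho_i/\delta}=\delta\tr\big(R(R+\delta)^{-1}\big).
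\]
The operator $V=\sum_{i\ge k}a_iu^i$ has trace $\bar a(k)$, and its norm is $O(k^{-D/2}\bar a(k))$ by Lemma~\ref{lem:philower}. Lemma~\ref{lem:trace} with $U=R-V$ and $W=0$ yields
\[
\E\,\cE(f_t)\gtrsim\frac{\delta\,\bar a(k)}{k^{-D/2}\bar a(k)+\delta}\gtrsim\min\Big\{\frac{k^{D/2}}n,\ \bar a(k)\Big\}.
\]
For $k\ge C_1$, apply this at $\lfloor k/C_1\rfloor$ and use Lemma~\ref{lem:tail}(i). For $k<C_1$, apply it at $1$. \qed

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
Theorem~\ref{thm:upper} applies with $\nu=1$ and with every $\nu\in[1,\alpha)$. This bounds the limit superior from above. If $\nu>\alpha$, then $\Delta(k)\ge k^{-\nu}$ for infinitely many $k$. For $n=\lceil k^{\nu+D/2}\rceil$, Theorem~\ref{thm:lower} then gives an error $\gtrsim n^{-2\nu/(2\nu+D)}$. If $\alpha=\infty$, the choice $k=1$ gives an error $\gtrsim1/n$. For the last claim, take $\nu=\alpha$ in Theorem~\ref{thm:upper} and $k=\lceil n^{2/(2\alpha+D)}\rceil$ in Theorem~\ref{thm:lower}.
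\end{proof}

\section{Proof of Theorems~\ref{thm:entropy} and~\ref{thm:circle}}\label{app:low}

Let $c_{k,\ell}$ be as in Lemma~\ref{lem:harm}. For the uniform measure on $\bS^d$, the eigenvalues of $\RFK$ and $\bar K$ on spherical harmonics of degree $\ell$ are
\[
\omega_\ell=\sum_ka_kc_{k,\ell},\qquad\tau_\ell=\sum_k(k+1)a_kc_{k,\ell}.
\]

\subsection{Arbitrary input sets}

Put $r_j=2^{-j/2}$ and $N_j=N(\cX,r_j)$. The integral in Theorem~\ref{thm:entropy} is finite if and only if $\sum_j2^{-j}N_j$ is. By Lemma~\ref{lem:tail}, $\bar a(k)\asymp k^{-\alpha}$ and $\bar A_j\asymp2^{-j\alpha}$.

\paragraph{Part 1. The series diverges.} For a finite set $\mathcal Y\subset\cX$ and a kernel $0\preceq Q\preceq T$, let
\[
\Psi(Q,\mathcal Y)=\lim_{\lambda\downarrow0}\tr\big(Q(\mathcal Y,\mathcal Y)(T(\mathcal Y,\mathcal Y)+\lambda)^{-1}\big).
\]
This is linear in $Q$. It is also the expected squared $\HNT(\mathcal Y)$-norm of a centered Gaussian process with covariance $Q$, so it increases with $\mathcal Y$. Let $\mathcal Y_j$ be a maximal $r_j$-separated subset of $\cX$. Then $|\mathcal Y_j|\ge N_j$. Applying \eqref{eq:blocks} on finite unions of these sets gives
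\[
\E\|\fGP\|_{\HNT}^2\ge\sum_j2^{-j-1}\Psi(T_{\le j},\mathcal Y_j).
\]
Fix $m$ so large that $\sum_{i=j-m}^jA_i\gtrsim2^{-j\alpha}$ for all $j\ge m$. Suppose that $k+1\ge2^{j-m}$. By \eqref{eq:bump} and a packing estimate in $\R^{d+1}$, the matrix of $u^k$ on $\mathcal Y_j$ has bounded absolute row sums, and hence bounded norm.

We apply Lemma~\ref{lem:trace} to matrices on $\mathcal Y_j$, with $U=\sum_{i<j-m}T_i$, $V=\sum_{i=j-m}^jT_i$ and $W=\sum_{i>j}T_i$. Together with \eqref{eq:blocks}, it gives
\[
\Psi(T_{\le j},\mathcal Y_j)\gtrsim|\mathcal Y_j|\,\frac{\sum_{i=j-m}^j2^iA_i}{\sum_{i\ge j-m}2^iA_i}\gtrsim N_j .
\]
The last step uses $\alpha>1$. Thus $\E\|\fGP\|_{\HNT}^2=\infty$, and Lemma~\ref{lem:zeroone} applies.

\paragraph{Part 2. The series converges.} We first show that $\HNT$ contains the restrictions of the Sobolev space $H^\zeta(\bS^d)$, where $\zeta=\alpha-1+d/2$.

Since $\kappa=G_0\circ g_0$, the sequence $a_k/q_L$ is the law of a binomial variable with a random number $N$ of trials. Its success probability is $\gamma_0^2/q_0$, which lies in $(0,1)$ because $\beta_0>0$. In particular, $\bP(N\ge k)\gtrsim k^{-\alpha}$. Given $N\ge Ck$ with $C$ large, the binomial variable is at least $k$ and has a prescribed parity with probability at least $1/4$.

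So the tail of $(a_i)$ within each parity class is $\gtrsim k^{-\alpha}$. As $\bar a(k)\lesssim k^{-\alpha}$, each class has mass $\gtrsim k^{-\alpha}$ in $[k,C'k]$ for a large constant $C'$. Taking $k=(\ell+1)^2$ and using Lemma~\ref{lem:harm}, we get
\[
\tau_\ell\gtrsim(\ell+1)^{2-d-2\alpha}=(\ell+1)^{-2\zeta}.
\]
By Proposition~\ref{prop:compare}, this proves the inclusion.

Choose smooth functions $\chi_j$ that equal one on $\cX$, vanish outside its $r_j$-neighborhood, and satisfy $|\nabla^i\chi_j|\le C_ir_j^{-i}$. The support of $\chi_j$ has volume $O(N_jr_j^d)$. By \eqref{eq:deriv} and polarization in normal coordinates, $\E|\nabla^iF_j(x)|^2\le C_iA_jr_j^{-2i}$. Hence, for every integer $M\ge0$,
\[
\E\|\chi_jF_j\|_{H^M}^2\le C_MA_jN_jr_j^{d-2M}.
\]
Interpolation and H\"older's inequality extend this to $M=\zeta$, where the right side is $O(2^{-j}N_j)$. The terms $\chi_jF_j$ are independent and centered, so their sum converges in mean square in $H^\zeta$. As $\zeta>d/2$, the limit is a continuous Gaussian process. Its covariance on $\cX$ is $\RFK$, and its restriction to $\cX$ belongs to $\HNT$. \qed

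\subsection{The circle}

Let $d=1$, and put $\rho_\ell=\omega_\ell/\tau_\ell$ when $\omega_\ell>0$. By Proposition~\ref{prop:compare}, $\E\|\fGP\|^2_{\HNT}\asymp\sum_\ell\rho_\ell$. In view of Lemma~\ref{lem:zeroone}, it suffices to show that this series converges together with \eqref{eq:krein} within each parity class.

A class containing only finitely many nonzero $a_k$ contributes finitely many terms to both series. We therefore fix a class in which every $\omega_\ell$ is positive, and sum over that class only.

\paragraph{Part 1. Three properties of the eigenvalues.} Relation \eqref{eq:ratio} with $d=1$ is equivalent to
\[
(k+1)(c_{k,\ell}-c_{k,\ell+2})=(\ell+1)(c_{k,\ell}+c_{k,\ell+2}).
\]
It gives $\omega_{\ell+2}\le\omega_\ell$ and $\tau_\ell-\tau_{\ell+2}=(\ell+1)(\omega_\ell+\omega_{\ell+2})$. Thus $\delta_\ell=1-\tau_{\ell+2}/\tau_\ell$ satisfies
\begin{equation}\label{eq:delta}
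(\ell+1)\rho_\ell\le\delta_\ell\le2(\ell+1)\rho_\ell .
\end{equation}

Next, $1/\rho_\ell$ is the mean of $k+1$ under the weights $a_kc_{k,\ell}$. Passing from $\ell$ to $\ell+2$ multiplies these weights by $\frac{k-\ell}{k+\ell+2}$, which increases with $k$. So $\rho_\ell$ is nonincreasing.

Finally, $c_{k,\ell}=\bP(S_k=\ell)\le(k+1)^{-1/2}$. Splitting the sum for $\tau_\ell$ at $k+1=\omega_\ell^{-2/3}$ gives $\omega_\ell\le\tau_\ell\lesssim\omega_\ell^{1/3}$.

\paragraph{Part 2. Comparison of the series.} By the last estimate, \eqref{eq:krein} converges if and only if $\sum_\ell(\ell+1)^{-2}\log(1/\tau_\ell)$ does. Up to an additive constant, $\log(1/\tau_\ell)=\sum_{i<\ell}-\log(1-\delta_i)$. After exchanging the sums, the condition becomes
\begin{equation}\label{eq:logseries}
\sum_\ell\frac{-\log(1-\delta_\ell)}{\ell+1}<\infty .
\end{equation}
By \eqref{eq:delta}, this implies $\sum_\ell\rho_\ell<\infty$. Conversely, suppose that $\sum_\ell\rho_\ell<\infty$. Since $\rho_\ell$ is nonincreasing, $\ell\rho_\ell\to0$, and so $\delta_\ell\to0$. Then $-\log(1-\delta_\ell)\le4(\ell+1)\rho_\ell$ for large $\ell$, and \eqref{eq:logseries} holds. \qed

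\section{Details in the examples}\label{app:examples}

\begin{proof}[Proof of Proposition~\ref{prop:examples}]
The hypotheses in (i) and (ii) are invariant under rescaling the argument, so we treat one layer with unit variance. If $\phi=\sigma^{(r)}$, the Hermite coefficients satisfy $\hat\sigma_{k+r}^2=\hat\phi_k^2\,k!/(k+r)!$. This proves (ii).

For (i), write $\phi$ as a step function with finitely many jumps plus a locally Lipschitz function whose derivative has polynomial growth. Let $Z,Z'$ be standard normal with correlation $1-1/k$, with $k$ large. A given point separates them with probability $\asymp k^{-1/2}$. Two distinct given points both separate them with exponentially small probability. The Lipschitz part has mean squared increment $O(1/k)$. Hence $\E(\phi(Z)-\phi(Z'))^2\asymp k^{-1/2}$.

By Mehler's formula, this expectation is comparable to
\[
\sum_i\hat\phi_i^2\min\{1,i/k\}=\frac1k\sum_{i=1}^k\bar\phi(i),\qquad\bar\phi(i)=\sum_{l\ge i}\hat\phi_l^2 .
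\]
As $\bar\phi$ is nonincreasing, $\bar\phi(k)\lesssim k^{-1/2}$. Comparing the sums up to $k$ and up to $Ck$, for $C$ large, gives $\bar\phi(k)\gtrsim k^{-1/2}$. A fixed fraction of this tail therefore lies in some range $[k,C'k]$, and (i) follows.

For (iii), first let $\sigma=\tanh$. We have $\sigma'(z)=\int_\R e^{i\xi z}\frac{\xi}{2\sinh(\pi\xi/2)}\,d\xi$. For odd $k$ it follows that
\[
|\hat\sigma_k|=\frac{|\E\sigma^{(k)}(Z)|}{\sqrt{k!}}=\frac1{\sqrt{k!}}\int_0^\infty\frac{\xi^ke^{-\xi^2/2}}{\sinh(\pi\xi/2)}\,d\xi\ge e^{-C\sqrt k}.
\]
The last step restricts the integral to $[\sqrt k,\sqrt k+1]$ and uses Stirling's formula. Each $g_l$ is odd with $g_l'(0)>0$. Thus $a_k=0$ for even $k$, and $a_k\gtrsim\hat\sigma_k^2$ for odd $k$. For large odd $\ell$, choose an odd $k\asymp\ell^{4/3}$. Lemma~\ref{lem:harm} gives $\omega_\ell\ge a_kc_{k,\ell}\ge e^{-C\ell^{2/3}}$, so \eqref{eq:krein} converges.

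For erf, GELU and sin, at any scale, $\sigma''$ is the Fourier transform of a complex measure $\varpi$ with $\int e^{c\xi^2}d|\varpi|<\infty$ for some $c>0$. Therefore
\[
|\hat\sigma_{k+2}|\lesssim\frac1{\sqrt{k!}}\sup_\xi|\xi|^ke^{-(1+2c)\xi^2/2}\le(1+2c)^{-k/2}.
\]
Each $g_l$ thus has radius of convergence greater than one. Since $g_l(1)=1$, so does their composition. Then $\omega_\ell\le\bar a(\ell)$ decays exponentially. It is positive throughout at least one parity class, so \eqref{eq:krein} diverges.
\end{proof}

\section{Technical Lemmas}

\begin{lemma}[Trace inequality]\label{lem:trace}
For positive semidefinite trace class operators $U,V,W$ and $\lambda>0$,
\[
\tr\big((U+V)(U+V+W+\lambda)^{-1}\big)\ge\frac{\tr V}{\|V\|+\|W\|+\lambda}.
\]
\end{lemma}

\begin{proof}
Put $w=\|W\|+\lambda$. Inversion reverses the operator order, so the left side is at least $\tr((U+V)(U+V+w)^{-1})$. The eigenvalues of $U+V$ dominate those of $V$, and $z/(z+w)$ is increasing. So this is at least $\tr(V(V+w)^{-1})\ge\tr V/(\|V\|+w)$.
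\end{proof}

\begin{lemma}[Gaussian dichotomy]\label{lem:zeroone}
Let $F$ be a centered Gaussian element of a separable Banach space $E$, and let $p:E\to[0,\infty]$ be a lower semicontinuous extended seminorm. Then either $\E p(F)^2<\infty$, or $\bP(p(f-F)<\infty)=0$ for every $f\in E$.
\end{lemma}

\begin{proof}
Suppose that the probability is positive for some $f$, and let $F'$ be an independent copy of $F$. Then $(F-F')/\sqrt2$, which has the law of $F$, lies in the linear space $\{p<\infty\}$ with positive probability. By the Gaussian zero-one law this probability is one, and Fernique's theorem gives $\E p(F)^2<\infty$ \cite[Sections 2.5 and 2.8]{bogachev}.
\end{proof}

We apply this to the norm of $\HNT$ on $C(\cX)$ and to the norm of $[\HNT]^s$ on $L^2$.

\begin{lemma}[Covariance concentration {\cite[Proposition 8]{rudi}}]\label{lem:conc}
Suppose that $K(x,x)\le\kappa^2$, and let $Q=\E T_X$ and $0<\lambda\le\|Q\|$. For $\delta\in(0,1/2)$ put $B=\log\frac{4\tr Q}{\lambda\delta}$. With probability at least $1-2\delta$,
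\[
\big\|(Q+\lambda)^{-1/2}(Q-T_X)(Q+\lambda)^{-1/2}\big\|\le\frac{2B(1+\kappa^2/\lambda)}{3n}+\sqrt{\frac{2B\kappa^2}{n\lambda}} .
\]
\end{lemma}

\begin{lemma}[Harmonic coefficients of monomials]\label{lem:harm}
For the uniform probability measure on $\bS^d$, let $c_{k,\ell}$ be the eigenvalue of the kernel $u^k$ on spherical harmonics of degree $\ell$. It is positive if $k-\ell$ is a nonnegative even integer, and zero otherwise. Moreover,
\begin{equation}\label{eq:ratio}
(k+\ell+d+1)\,c_{k,\ell+2}=(k-\ell)\,c_{k,\ell}.
\end{equation}
If $k\ge\max\{2\ell,1\}$ and $k-\ell$ is even, then $c_{k,\ell}\gtrsim k^{-d/2}e^{-C\ell^2/k}$.
\end{lemma}

\begin{proof}
The Funk--Hecke and Rodrigues formulas (see \cite{azevedo}) show that the nonzero values are
\[
c_{k,\ell}=\frac{\Gamma(\frac{d+1}2)\,k!}{2^k\,(\frac{k-\ell}2)!\ \Gamma(\frac{k+\ell+d+1}2)} .
\]
This gives \eqref{eq:ratio}. By Stirling's formula, it also gives $c_{k,\ell}\asymp k^{-d/2}$ when $k\ge1$ and $\ell\in\{0,1\}$ has the parity of $k$. For $i\le\ell-2$ of that parity,
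\[
\frac{c_{k,i}}{c_{k,i+2}}=1+\frac{2i+d+1}{k-i}\le e^{C\ell/k}.
\]
Multiplying these inequalities proves the last claim.
\end{proof}

\end{document}
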